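# The Oracle Risk of All-Subset Model Averaging on High-Dimensional Rotationally Invariant Designs, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Averaging over the singular vectors of the predictor matrix is a cheap substitute for averaging over all $2^p$ subsets of the predictors. This article compares the smallest risks that the two methods can reach with nonrandom weights under homoscedastic errors. The singular values and the mean vector are arbitrary and fixed, and the right singular vectors are uniformly distributed. We give a convex program in singular value coordinates that bounds the all-subset oracle risk from below, within a factor of order $\log^2p$ and one unit of error variance. It also bounds that risk from above when $p/\log p$ exceeds a constant times the product of the rank, the condition number and the standardized signal norm. Under a factor structure with bounded signal-to-noise ratio, the leading singular vectors match all-subset averaging up to this logarithmic factor and the variance of estimating the factors' coefficients. Under power-law singular values and large polynomial $p$, the two oracle risks differ by a power of the sample size, except at one critical smoothness. Either method can be the better one. For smoothness at least $1/4$, averaging over subsets doubles the approximation order of best subset selection. We also show that mixtures of ridge regressions are the only smooth spectral rules that are subset averages for every design.

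**KEYWORDS** Best subset selection; Factor model; High-dimensional data; Oracle risk; Singular value decomposition

## 1. Introduction

Frequentist model averaging is usually judged against the best convex combination of its candidates (Hansen 2007). When $p$ predictors have no natural order, the candidates are all $2^p$ subset regressions. Zhu, Wang, Zhang, and Liang (2022) avoided this enumeration with the singular value decomposition (SVD). Their scalable estimator has one weight for each left singular vector.

Zhu et al. proved that the scalable and all-subset methods have asymptotically the same minimum loss when that loss is of larger order than $p$. In that regime both losses are dominated by the approximation error of the full model, which no choice of weights affects. The part of the error that does depend on the weights was not compared. They left the high-dimensional case open, and suggested that equivalence might hold under a factor model.

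The obstacle is that little is known about the all-subset benchmark itself. Peng and Yang (2022) and Xu and Zhang (2022) compared averaging with selection for nested candidates. Peng (2025) determined how closely the all-subset oracle can be approached for orthogonal predictors. Cui and Yang (2026) characterized the gain of non-nested averaging through a greedy path, under assumptions on that path, and constructed correlated groups for which the order of the risk improves. To our knowledge, no earlier result evaluates the all-subset oracle for a general spectrum and a general mean.

In this article we evaluate it, up to logarithmic factors, for designs with uniformly distributed right singular vectors and a mean that does not depend on them. The lower bound holds for every $p$, and the upper bound holds for sufficiently large $p$. The answer differs from the scalable oracle in two respects. The weights must be mixtures of ridge weights, which favors the scalable method. The coordinatewise constraints on the fit are replaced by their sum, which favors the all-subset method. Under a factor structure the second effect is at most logarithmic. Under a power-law spectrum each effect can be polynomial.

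Several ingredients have a history. Leamer and Chamberlain (1976) represented ridge regression as an average of subset regressions; see also Dereziński, Khanna, and Mahoney (2020). The ellipsoids that we use appear in Leamer (1982) as sets of posterior means. Ridge-like behavior of randomly drawn features, and of equally weighted random ensembles, was established by Bach (2017), Thanei, Heinze, and Meinshausen (2017), and LeJeune, Javadi, and Baraniuk (2020). Here the weights are optimized over all subsets with knowledge of the mean, and the result can be polynomially better than any ridge regression.

Section 2 introduces the oracle risks, identifies the spectral rules that are subset averages, and states the lower bound. Section 3 gives the matching upper bound. Section 4 works out examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Subset Averaging and Scalable Averaging

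### 2.1. Estimators and Oracle Risks

Let $y=\mu+e\in\mathbb R^n$, where $E(e\mid X)=0$ and $\operatorname{cov}(e\mid X)=\sigma^2I$ with $\sigma>0$. The $n\times p$ predictor matrix has rank $r$ and SVD $X=UDV^\top$, with $D=\operatorname{diag}(d_1,\dots,d_r)$ and $d_1\ge\dots\ge d_r>0$. Put
$$\lambda_j=d_j^2,\qquad \beta=U^\top\mu,\qquad L=\log p,$$
and assume $p\ge3$. The letters $c$ and $C$ denote positive absolute constants.

Every estimator considered here takes values in the column space of $X$. We subtract the common error $\|\mu-UU^\top\mu\|^2$ from all risks, and use $U$ to identify the column space with $\mathbb R^r$. A symmetric linear smoother $A$ then has risk, given $X$,
$$R(A)=\|(I-A)\beta\|^2+\sigma^2\operatorname{tr}A^2 .$$

Let $P_S$ be the projection onto the predictors in $S\subseteq\{1,\dots,p\}$, and let $\mathcal A$ be the convex hull of these $2^p$ projections. The oracle risks of selection, all-subset averaging and scalable averaging are
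$$R_{\rm MS}=\min_SR(P_S),\qquad R_{\rm MA}=\min_{A\in\mathcal A}R(A),$$
$$R_{\rm SVD}=\min\left\{\|\beta-z\|^2+\sigma^2\|w\|^2:\ w\in[0,1]^r,\ z_j=w_j\beta_j\text{ for all }j\right\}.\tag{1}$$
The last of these equals $\sum_j\sigma^2\beta_j^2/(\sigma^2+\beta_j^2)$.

### 2.2. Scalable Estimators That Are Subset Averages

For $\rho\in[0,\infty]$, define the ridge weights $w_j(\rho)=\lambda_j/(\lambda_j+\rho)$. Let $\mathcal W$ be the convex hull of the vectors $w(\rho)$; it is compact. By the identity of Leamer and Chamberlain, $\operatorname{diag}(w)\in\mathcal A$ for every $w\in\mathcal W$. Our first result is a converse.

**Theorem 1.** Let $\varphi:(0,\infty)\to\mathbb R$ be continuously differentiable. The scalable estimator with weights $\varphi(\lambda_j)$ is an average of subset regressions for every design if and only if
$$\varphi(\lambda)=\int\frac{\lambda}{\lambda+\rho}\,\nu(d\rho)$$
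for a probability measure $\nu$ on $[0,\infty]$.

Zhu et al. noted that their weights cannot be converted into weights on the original models. Theorem 1 says when such weights exist for a smooth rule. For example, a rule that gives weight one to large singular values must give weight one to all of them.

### 2.3. A Lower Bound for the All-Subset Oracle

Define
$$Q=\min\left\{\|\beta-z\|^2+\sigma^2\|w\|^2:\ w\in\mathcal W,\ \sum_j\frac{z_j^2}{w_j}\le\sum_jz_j\beta_j\right\},\tag{2}$$
where $0/0=0$ and $t/0=\infty$ for $t>0$. This is a convex program in $2r$ variables, and it does not involve $p$ or $V$. The constraints in (1) give $z_j^2/w_j=z_j\beta_j$ for each $j$, whereas (2) constrains only the sum. The corresponding quantity for selection is
$$Q_{\rm MS}=\min_{\rho}\sum_j\left[\{1-w_j(\rho)\}\beta_j^2+\sigma^2w_j(\rho)\right].$$

*Condition C.1.* The quantities $U$, $D$ and $\mu$ are fixed, and $V$ is uniformly distributed on the $p\times r$ matrices with orthonormal columns.

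*Remark.* The scalable estimator does not depend on $V$, so C.1 describes a typical design among those that it cannot tell apart. The condition holds, given $XX^\top$, whenever $\mu$ is fixed and the columns of $X$ are independent $N(0,K)$ vectors, for any $K$. An example is a factor model with independent Gaussian loadings and idiosyncratic terms, conditional on the factors. No candidate model needs to be correct. The condition does exclude means built from a few of the original predictors.

**Theorem 2.** Under Condition C.1, with probability at least $1-1/p$,
$$Q\le CL^2R_{\rm MA}+CL\sigma^2,\qquad \frac{Q_{\rm MS}}{CL}\le R_{\rm MS}\le Q_{\rm MS}.$$

Theorem 2 covers both $p<n$ and $p\ge n$, with no restriction on the singular values. The proof compares every subset of size $k$ with the ridge regression having about $kL$ degrees of freedom. On a fixed plane, no subset explains more than that ridge regression. Every subset also overlaps the leading singular directions, so averaging cannot remove its variance.

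## 3. A Matching Upper Bound for High-Dimensional Data

Let $\kappa=d_1/d_r$, and let $M\ge1$.

*Condition C.2.* $p\ge C_0\,r\kappa M\log p$, where $C_0$ is a sufficiently large absolute constant.

*Remark.* Below, $M$ bounds $\|\beta\|/\sigma$. Under the usual assumption $\|\mu\|^2=O(n\sigma^2)$, it suffices that $p/\log p$ exceed a large multiple of $n^{3/2}\kappa$.

**Theorem 3.** Under Conditions C.1 and C.2, with probability at least $1-1/p$,
$$R_{\rm MA}\le C(Q+\sigma^2)$$
simultaneously for all $\beta$ with $\|\beta\|\le M\sigma$.

For each such $\beta$, Theorems 2 and 3 together give, with probability at least $1-2/p$,
$$\frac{Q+\sigma^2}{C\log^2p}\ \le\ R_{\rm MA}+\sigma^2\ \le\ C(Q+\sigma^2).\tag{3}$$

The averages that attain the upper bound are built from one operation: retain the predictors that are nearly orthogonal to a chosen direction, and fit a ridge regression on them. Varying the direction moves the fit over an ellipsoid while keeping the variance within a constant factor of the ridge variance. Bias can therefore be transferred between singular directions, which the scalable estimator cannot do.

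## 4. Examples

**Example 1 (Factor structure).** Suppose that $q$ arbitrary leading singular values are followed by a block of comparable ones.

**Corollary 1.** Assume C.1. Suppose that $d_{q+1}\le Kd_m$ and $\|\beta\|^2\le K^2m\sigma^2$, for some $0\le q<m\le r$ and $K\ge1$. Then, with probability at least $1-1/p$,
$$R_{\rm SVD}\le q\sigma^2+\sum_{j>q}\beta_j^2\le q\sigma^2+CK^6L^2(R_{\rm MA}+\sigma^2).$$

The middle expression is the risk of keeping only the first $q$ singular vectors. When $m$ is proportional to $n$, the second assumption is a bounded signal-to-noise ratio. Thus the factor-model equivalence suggested by Zhu et al. holds for the risk, up to logarithmic factors, when $q$ and $K$ are bounded. Condition C.2 is not needed.

Selection has no such property. Take $r=n$, $\lambda_1=n$, $\lambda_2=\dots=\lambda_n=1$ and $\beta=(\sigma\sqrt n,0,\dots,0)^\top$. Then $R_{\rm SVD}\le\sigma^2$, and ridge regression with $\rho=\sqrt n$ gives $R_{\rm MA}\le3\sigma^2$. In contrast, $Q_{\rm MS}$ is of order $\sigma^2\sqrt n$.

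**Example 2 (A logarithmic loss is unavoidable).** Assume C.1 with $r=n$, $p=n^3$, $D=I$ and $\beta_j=\sigma$ for all $j$. Then $Q=R_{\rm SVD}=n\sigma^2/2$. With probability tending to one, however, $R_{\rm MA}\le Cn\sigma^2/L$. The factor $L^2$ in (3) and in Corollary 1 therefore cannot be replaced by $o(L)$.

**Example 3 (Power-law spectrum).** Let $\sigma=1$, $r=n\le p\le n^{O(1)}$, and
$$d_j\asymp j^{-\alpha},\qquad \beta_j^2\asymp nj^{-1-2s},\tag{4}$$
for fixed $\alpha>1/2$ and $s>0$. Write $\bar s=\min(s,\alpha)$.

**Corollary 2.** Assume C.1 and (4). For large $n$, with probability at least $1-2/p$, the oracle risks have the following orders, up to powers of $\log n$.

| Oracle | Order of the risk |
|---|---|
| Best subset | $n^{1/(1+2\bar s)}$ |
| Scalable averaging | $n^{1/(1+2s)}$ |
| All-subset averaging | $\max\{n^{1/(1+4\bar s)},\ n^{1-2s}\}$ |

In the last row, the lower bound holds for all the stated $p$. The upper bound holds if $p\ge n^{\alpha+3/2}\log^2n$, or if $s\ge2\alpha$.

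For large $p$ and $s\ge1/4$, averaging thus replaces the approximation order $\bar s$ of selection by $2\bar s$. The comparison with scalable averaging changes direction at $s=2\alpha$.

If $s>2\alpha$, the scalable oracle is better by a power of $n$, and this advantage is attainable. With Gaussian errors, soft thresholding of $U^\top y$ has risk at most $(2\log n+1)(1+2R_{\rm SVD})$ (Donoho and Johnstone 1994). A feasible scalable estimator then beats the best nonrandom weighting of all $2^p$ models.

If $s<2\alpha$ and $p\ge n^{\alpha+3/2}\log^2n$, the all-subset oracle is better by a power of $n$. No estimator attains this advantage uniformly. Indeed, a number of order $n^{1/(1+2s)}$ of the coordinates have $|\beta_j|\asymp1$. With Gaussian errors and independent random signs on the $\beta_j$, each of these contributes a constant to the Bayes risk. Theorem 3, on the other hand, holds for all signs at once.

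## 5. Conclusion and Discussion

For rotationally invariant designs with sufficiently many predictors, program (2) determines the oracle risk of averaging over $2^p$ models in the sense of (3). It shows that orthogonalization changes the statistical problem. Little is lost under a factor structure, while under a power-law spectrum the convergence rate changes.

Several questions remain. We compared risks under nonrandom weights, whereas Zhu et al. posed their question for the realized loss. The correct power of $\log p$ in (3) lies between one and two. We have no matching upper bound for general means when C.2 fails, and we have not treated means that are sparse in the original predictors.

## Appendix: Proofs

Write $Z=\sqrt p\,V^\top$, with columns $\zeta_1,\dots,\zeta_p$. Up to a common scale, the predictors are $x_i=D\zeta_i\in\mathbb R^r$. Put $\Phi_\rho=\operatorname{diag}w(\rho)$. For $\Phi=\operatorname{diag}(w)$, let $\langle x,v\rangle_\Phi=x^\top\Phi v$, with seminorm $\|\cdot\|_\Phi$, and let
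$$\mathcal E_\Phi(x)=\Big\{z:\sum_jz_j^2/w_j\le\langle z,x\rangle\Big\}.$$
Completing the square shows that this ellipsoid has support function
$$h_\Phi(v;x)=\tfrac12\left(\langle v,x\rangle_\Phi+\|v\|_\Phi\|x\|_\Phi\right)=\tfrac14\inf_{t>0}\|tx+v/t\|_\Phi^2.\tag{5}$$
Since $w_j\le1$, every $z\in\mathcal E_\Phi(x)$ has $\|z\|\le\|x\|$. Every feasible pair in (2) satisfies
$$H:=\sum_jz_j^2\,\frac{1-w_j}{w_j}\le\langle z,\beta-z\rangle\le\|z\|\,\|\beta-z\|.\tag{6}$$

We use two standard probability results.

**(F1)** If $F$ is 1-Lipschitz in $Z$ for the Frobenius norm, then $P(|F-EF|\ge t)\le2e^{-ct^2}$ (Meckes 2019, Theorem 5.17). Here $V$ is taken to be the first $r$ columns of a Haar matrix in $SO(p)$. This loses no generality, since changing the sign of a predictor changes no $P_S$. For $F\ge0$ it follows that $|EF-(EF^2)^{1/2}|\le C$.

**(F2)** Take $N\ge r$ independent, centered, isotropic vectors in $\mathbb R^r$, with sub-Gaussian norms bounded by an absolute constant. For $0\le t\le\sqrt N$, their sample second-moment matrix is within $C(\sqrt r+t)/\sqrt N$ of $I$ in operator norm, with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.6.1).

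### A.1. Proof of Theorem 1

**Lemma 1** (Leamer and Chamberlain 1976). If $B=\sum_ic_ix_ix_i^\top$ with $c_i\ge0$, and $\rho>0$, then $B(B+\rho I)^{-1}\in\mathcal A$.

*Proof.* Let $Y$ have columns $(c_i/\rho)^{1/2}x_i$. By the Cauchy–Binet formula, the weights $\pi_S=\det(Y_S^\top Y_S)/\det(I+YY^\top)$ sum to one. For any vector $x$, the Gram determinant of $(Y_S,x)$ is $\det(Y_S^\top Y_S)\,x^\top(I-P_S)x$. The sum of these determinants over $S$ equals
$$\det(I+YY^\top+xx^\top)-\det(I+YY^\top)=\det(I+YY^\top)\,x^\top(I+YY^\top)^{-1}x.$$
Hence $\sum_S\pi_S(I-P_S)=(I+B/\rho)^{-1}$. ∎

In particular, $\Phi_\rho\in\mathcal A$ for all $\rho$, the endpoints being the full and empty models. This proves sufficiency.

For necessity, note first that $0\le\varphi\le1$. Put $\psi(\lambda)=\varphi(\lambda)/\lambda$. Choose $t_1,\dots,t_p>0$, and take
$$X=G^{1/2},\qquad G=\operatorname{diag}(t_i)+\varepsilon\mathbf 1\mathbf 1^\top.$$
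By hypothesis, $\varphi(G)=\sum_S\pi_SP_S$ for some weights $\pi$. Multiplying on both sides by $X^{-1}$ gives
$$\psi(G)=\sum_S\pi_S(G_{SS})^{-1},$$
where the inverses are padded with zeros.

For $i\ne j$, the $(i,j)$ entry of the padded inverse is $-\varepsilon\xi_i\xi_j+O(\varepsilon^2)$, where $\xi_i=1(i\in S)/t_i$. The same entry of $\psi(G)$ is $\varepsilon\psi[t_i,t_j]+o(\varepsilon)$, where $\psi[\cdot,\cdot]$ is the divided difference and $\psi[t,t]=\psi'(t)$ (Bhatia 1997, Theorem V.3.3). Let $\varepsilon\to0$ along a sequence on which the weights converge. We obtain a random set $S$ with
$$E(\xi_i\xi_j)=-\psi[t_i,t_j]\qquad(i\ne j).$$

Now let the list $(t_i)$ contain each of $\tau_1,\dots,\tau_m$ exactly $N$ times, and average the $\xi_i$ within each group. The second-moment matrix of these averages is $(-\psi[\tau_a,\tau_b])_{a,b}+O(1/N)$. Letting $N\to\infty$ shows that $(-\psi[\tau_a,\tau_b])_{a,b}$ is positive semidefinite.

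By Loewner's theorem, $\psi$ is operator decreasing. A nonnegative operator decreasing function on $(0,\infty)$ has the form
$$\psi(\lambda)=b+\int_{[0,\infty)}\frac{\nu(d\rho)}{\lambda+\rho},$$
with $b\ge0$ and $\nu$ a positive measure (Schilling, Song, and Vondraček 2012, chaps. 7 and 12). Since $\lambda\psi(\lambda)\le1$, letting $\lambda\to\infty$ gives $b=0$ and $\nu([0,\infty))\le1$. Place the remaining mass at infinity. ∎

### A.2. Proof of Theorem 2

Fix $k\ge1$ and a matrix $B$ with $\|B\|\le1$. With probability at least $1-p^{-6}$, every unit vector $\theta\in\mathbb R^p$ with at most $k$ nonzero entries satisfies
$$\tfrac23\|B\|_F-C\sqrt{kL}\le\|BZ\theta\|\le\tfrac43\|B\|_F+C\sqrt{kL}.\tag{7}$$
To see this, note that $\|BZ\theta\|$ is 1-Lipschitz in $Z$ and has second moment $\|B\|_F^2$. Apply (F1) on a $1/4$-net, of size at most $9^k$, for each of the at most $p^k$ supports. On each support, the supremum over the sphere is at most $4/3$ of the maximum over the net. The infimum is at least the minimum over the net less one quarter of the supremum.

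For a large constant $C_1$ and $0\le k\le p$, define $\rho_k\in[0,\infty]$ by
$$\operatorname{tr}\Phi_{\rho_k}=\min(C_1kL,\ r).$$

**Lemma 2.** Fix a subspace $T\subseteq\mathbb R^r$ of dimension at most two. With probability at least $1-2p^{-5}$,
$$x^\top P_Sx\le x^\top\Phi_{\rho_{|S|}}x\qquad\text{for all }S\text{ and all }x\in T.$$

*Proof.* Put $k=|S|$, $\rho=\rho_k$ and $\Phi=\Phi_\rho$. The cases $\rho=0$ and $\rho=\infty$ are trivial, so assume $0<\rho<\infty$.

Let $T'=D(D^2+\rho I)^{-1}T$. Let $\Pi$ and $\Pi'$ be the projections onto $T'$ and $\Phi^{1/2}T'$, and set $B=(I-\Pi')\Phi^{1/2}$. Then $\|\Pi\|_F^2\le2$ and $\|B\|_F^2\ge C_1kL-2$. If $C_1$ is large, (7) applied to $\Pi$ and $B$ gives $\|\Pi g\|\le\|Bg\|$ for every $g=Z\theta$ with $\theta$ supported on a set of size $k$.

For $x\in T$, put $x_0=(I-\Phi)x$ and $a=D(D^2+\rho I)^{-1}x\in T'$. Then $x=x_0+Da$ and $Dx_0=\rho a$. Since $D^2\succeq\rho\Phi$,
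$$\begin{aligned}\|x-Dg\|^2-x^\top(I-\Phi)x&=\rho\|a\|^2-2\rho\langle a,g\rangle+\|D(a-g)\|^2\\&\ge-\rho\|\Pi g\|^2+\rho\|Bg\|^2\ \ge\ 0.\end{aligned}$$
Minimizing over $\theta$ supported on $S$ proves the inequality. A union bound over $k$ gives the probability. ∎

**Lemma 3.** Let $\Pi_h$ be the projection onto the first $h$ coordinates. There is a constant $C_2$ such that, with probability at least $1-2p^{-4}$,
$$\operatorname{tr}(P_S\Pi_h)\ge c\,h\,w_h(\rho_{|S|})/L\qquad\text{for all }S\text{ and all }C_2L\le h\le r.$$

*Proof.* The empty set is trivial. Fix $h$ and $S$ with $k=|S|\ge1$. Let $s_1\ge s_2\ge\cdots$ be the singular values of the block of $Z$ with rows $1,\dots,h$ and columns $S$. Then $E\sum_is_i^2=hk$. Applying (F1) to bilinear forms on two $1/4$-nets gives $Es_1^2\le C(h+k)$.

Put $m=\lceil c_0\min(h,k)\rceil$ for a small constant $c_0$. The function $F=(\sum_{i\ge m}s_i^2)^{1/2}$ is the distance of the block from the matrices of rank less than $m$, so it is 1-Lipschitz. Also,
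$$EF^2\ge hk-(m-1)Es_1^2\ge hk/2.$$
For $C_2$ large, (F1) gives $F^2\ge hk/4$ except with probability $p^{-k-6}$. Outside an event of probability $p^{-4}$, we therefore have $s_m^2\ge\max(h,k)/4$ for all $h$ and $S$.

Let $\theta_1,\dots,\theta_m$ be the leading right singular vectors of $\Pi_hDZ_S$. The vectors $\Pi_hDZ_S\theta_l$ are orthogonal, with squared norms at least $\gamma=\lambda_h\max(h,k)/4$. Next apply (7) to $B=(I-\Pi_h)D/d_h$, for all $h$ and $k$. Outside another event of probability $p^{-4}$,
$$\|(I-\Pi_h)DZ_S\theta_l\|^2\le C\Big(\sum_{j>h}\lambda_j+\lambda_hkL\Big)\le CkL(\lambda_h+\rho_k)=:\tau.$$
The second inequality uses $\lambda_j\le(\lambda_h+\rho_k)w_j(\rho_k)$ for $j>h$.

Let $f_l$ be $\Pi_hDZ_S\theta_l$ normalized to unit length. Since $DZ_S\theta_l$ lies in the range of $P_S$,
$$f_l^\top P_Sf_l\ge\frac{\langle f_l,DZ_S\theta_l\rangle^2}{\|DZ_S\theta_l\|^2}\ge\frac{\gamma}{\gamma+\tau}.$$
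The $f_l$ are orthonormal in the range of $\Pi_h$, so
$$\operatorname{tr}(P_S\Pi_h)\ge\frac{m\gamma}{\gamma+\tau}\ge c\min\{h,\ k,\ h\,w_h(\rho_k)/L\}.$$
Finally, $h\,w_h(\rho_k)\le\min(h,\operatorname{tr}\Phi_{\rho_k})\le\min(h,C_1kL)$. The minimum is therefore at least a constant times its last term. ∎

We now prove the theorem. Let $(w^*,z^*)$ solve (2), and put $v=\beta-z^*$, which is nonrandom. First-order optimality and the convexity of $\|w\|^2$ give, for every feasible $(w,z)$,
$$2\langle v,\beta-z\rangle-\|v\|^2+\sigma^2\|w\|^2\ge Q.\tag{8}$$
Work on the events of Lemmas 2 and 3, with $T=\operatorname{span}(\beta,v)$. Given $A=\sum_S\pi_SP_S\in\mathcal A$, put
$$w=\sum_S\pi_S\,w(\rho_{|S|})\in\mathcal W,\qquad \Phi=\operatorname{diag}(w).$$

*Bias.* Since $A\succeq0$, Lemma 2 gives, for all $t>0$,
$$4\langle v,A\beta\rangle\le(t\beta+v/t)^\top A(t\beta+v/t)\le\|t\beta+v/t\|_\Phi^2.$$
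By (5), some $z\in\mathcal E_\Phi(\beta)$ satisfies $\langle v,A\beta\rangle\le\langle v,z\rangle$. Then (8) yields
$$\|\beta-A\beta\|^2\ge2\langle v,\beta-A\beta\rangle-\|v\|^2\ge Q-\sigma^2\|w\|^2.$$

*Variance.* Lemma 3 gives $w_h\le CL\,h^{-1}\sum_{j\le h}A_{jj}$ for $h\ge C_2L$. By Hardy's inequality,
$$\|w\|^2\le C_2L+CL^2\sum_jA_{jj}^2\le C_2L+CL^2\operatorname{tr}A^2.$$
Together these bounds give $Q\le CL^2R(A)+CL\sigma^2$ for every $A\in\mathcal A$.

*Selection.* Choose an optimal $S$ with linearly independent columns. Lemma 2 gives
$$R(P_S)\ge\beta^\top(I-\Phi_{\rho_{|S|}})\beta+\frac{\sigma^2\operatorname{tr}\Phi_{\rho_{|S|}}}{C_1L}\ge\frac{Q_{\rm MS}}{C_1L}.$$
Conversely, $R(P_S)=\beta^\top(I-P_S)\beta+\sigma^2\operatorname{tr}P_S$ is affine in $P_S$, and $\Phi_\rho\in\mathcal A$. Hence $R_{\rm MS}\le Q_{\rm MS}$. ∎

### A.3. Proof of Theorem 3

Put $\eta=1/(2\kappa M)$.

**Lemma 4.** With probability at least $1-1/p$, for every unit vector $u\in\mathbb R^r$ there is a matrix $N=\sum_ic_i\zeta_i\zeta_i^\top$, with $c_i\ge0$, such that
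$$I-uu^\top\preceq N\preceq256I,\qquad u^\top Nu\le256\eta^2.$$

*Proof.* Represent $\zeta_i=W^{-1/2}g_i$, where the $g_i$ are independent $N(0,I_r)$ vectors and $W=p^{-1}\sum_ig_ig_i^\top$. By (F2), $I/2\preceq W\preceq2I$ except with probability $2e^{-cp}$.

Fix a unit vector $u_0$, and put $J=I-(1-\eta^2)u_0u_0^\top$. Retain the indices with $|\langle g_i,u_0\rangle|\le\eta$. At least $\eta p/4$ are retained, except with probability $e^{-c\eta p}$. Given the retained indices, the corresponding vectors $J^{-1/2}g_i$ are independent, centered and uniformly sub-Gaussian, with covariance between $I/4$ and $I$. Let $N_0$ be eight times the average of the retained $g_ig_i^\top$. By (F2) and C.2,
$$J\preceq N_0\preceq16J$$
except with probability $3e^{-c\eta p}$. By C.2, this holds simultaneously on an $\eta$-net of the sphere, of size at most $(3/\eta)^r\le p^r$, with the required probability.

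Given $u$, let $u'=W^{-1/2}u/\|W^{-1/2}u\|$, and choose $u_0$ in the net within $\eta$ of $u'$. For every $x$,
$$\operatorname{dist}(x,\mathbb Ru')\le\operatorname{dist}(x,\mathbb Ru_0)+\eta|\langle x,u_0\rangle|.$$
Hence $I-u'u'^\top\preceq2J$. Also $u'^\top Ju'\le2\eta^2$. Set $N=4W^{-1/2}N_0W^{-1/2}$. Then
$$x^\top Nx\ge2\operatorname{dist}^2(W^{-1/2}x,\mathbb Ru')\ge\operatorname{dist}^2(x,\mathbb Ru).$$
The two upper bounds follow from $N_0\preceq16J$ and $W^{-1}\preceq2I$. ∎

**Lemma 5.** On the event of Lemma 4, for every $\rho\in[0,\infty]$, $x\in\mathbb R^r$ and $z\in\mathcal E_{\Phi_\rho}(x)$, there is $A\in\mathcal A$ with
$$A\preceq256\,\Phi_\rho,\qquad \|Ax-z\|\le C\|x\|/M.$$

*Proof.* If $x=0$ or $\rho=\infty$, take $A=0$. If $\rho<\lambda_r/M$, replace $\rho$ by $\lambda_r/M$ and $z$ by $z/(1+1/M)$. The new $z$ lies in the new ellipsoid and has moved by at most $\|x\|/M$, while $\Phi_\rho$ has decreased. So assume $\lambda_r/M\le\rho<\infty$, and write $\Phi=\Phi_\rho$.

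The set $\{A\in\mathcal A:A\preceq256\Phi\}$ is compact and convex. By separation, it suffices to find for each unit vector $v$ a member with
$$\langle v,Ax\rangle\ge h_\Phi(v;x)-C\|x\|/M.\tag{9}$$
Put $t^2=\|v\|_\Phi/\|x\|_\Phi$, $a=tx+v/t$ and $b=tx-v/t$. Then
$$\langle a,b\rangle_\Phi=0,\qquad\|a\|_\Phi^2=4h_\Phi(v;x),\qquad\|b\|_\Phi^2\le4\|x\|.$$
If $b=0$, take $A=\Phi$. Otherwise apply Lemma 4 with $u=Db/\|Db\|$, and put
$$B=DND,\qquad A=B(B+\rho I)^{-1}.$$
Lemma 1 gives $A\in\mathcal A$. The map $B\mapsto B(B+\rho I)^{-1}$ is operator monotone, so $B\preceq256D^2$ implies $A\preceq256\Phi$.

Since $\lambda_1/\rho\le\kappa^2M$,
$$b^\top Ab\le\frac{b^\top Bb}{\rho}\le\frac{256\eta^2\|Db\|^2}{\rho}\le256\eta^2\Big(1+\frac{\lambda_1}{\rho}\Big)\|b\|_\Phi^2\le\frac{C\|x\|}{M}.$$
Next let $B_0=D(I-uu^\top)D\preceq B$ and $a'=(D^2+\rho I)^{-1}a$. The relation $\langle a,b\rangle_\Phi=0$ says that $u^\top Da'=0$. Thus $(B_0+\rho I)a'=a$, and $B_0(B_0+\rho I)^{-1}a=\Phi a$. Monotonicity gives $a^\top Aa\ge\|a\|_\Phi^2$. Now (9) follows from $4\langle v,Ax\rangle=a^\top Aa-b^\top Ab$. ∎

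To prove the theorem, let $(w,z)$ solve (2). If $z=0$, the empty model has risk at most $Q$. Otherwise $w\ne0$, so every $w_j$ is positive. Write $\Phi=\operatorname{diag}(w)=\sum_l\delta_l\Phi_l$ as a finite convex combination of ridge matrices, and abbreviate $\langle\cdot,\cdot\rangle_{\Phi_l}$ to $\langle\cdot,\cdot\rangle_l$. Put
$$f=\Phi^{-1}z,\qquad c_l=\frac{\langle z,f\rangle_l}{\langle f,f\rangle_l}\in[0,1],\qquad z^{(l)}=c_l\Phi_lf,$$
with $c_l=0$ if $\Phi_l=0$. Direct substitution shows that $z^{(l)}\in\mathcal E_{\Phi_l}(z)$ and
$$z-\sum_l\delta_lz^{(l)}=\sum_l\delta_l(1-c_l)\Phi_lf.$$

We bound each term using $\|\Phi_lf\|\le\|f\|_l$. If $\|f\|_l^2\ge\|z\|^2/2$, then
$$(1-c_l)\|\Phi_lf\|\le\sqrt2\,\langle f-z,f\rangle_l/\|z\|.$$
Otherwise $\|z\|_l^2\le\|f\|_l^2<\|z\|^2/2$, and
$$(1-c_l)\|\Phi_lf\|\le\|z\|/\sqrt2\le\sqrt2\,z^\top(I-\Phi_l)z/\|z\|.$$
Both right-hand sides are nonnegative for every $l$. Moreover,
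$$\sum_l\delta_l\langle f-z,f\rangle_l=H,\qquad \sum_l\delta_l\,z^\top(I-\Phi_l)z\le H.$$
By (6), therefore,
$$\Big\|z-\sum_l\delta_lz^{(l)}\Big\|\le2\sqrt2\,H/\|z\|\le2\sqrt2\,\|\beta-z\|.$$

Lemma 5 provides $A_l\in\mathcal A$ with $A_l\preceq256\Phi_l$ and $\|A_lz-z^{(l)}\|\le C\|z\|/M\le C\sigma$. Let $A=\sum_l\delta_lA_l$. Since $0\preceq A\preceq I$,
$$\|(I-A)\beta\|\le\|\beta-z\|+\|(I-A)z\|\le4\|\beta-z\|+C\sigma.$$
Since $0\preceq A\preceq256\Phi$, we also have $\operatorname{tr}A^2\le256^2\|w\|^2$. Thus $R(A)\le C(Q+\sigma^2)$. The event of Lemma 4 does not depend on $\beta$. ∎

### A.4. Proofs for Section 4

For $w\in\mathcal W$ and $i\le j$,
$$w_j\le w_i\le\frac{\lambda_i}{\lambda_j}w_j,\qquad 1-w_i\ge\frac{\lambda_j}{\lambda_i}(1-w_j),\tag{10}$$
because these linear inequalities hold for each $w(\rho)$. Let $(w,z)$ solve (2). Monotonicity gives $w_j\le\sqrt{Q/(j\sigma^2)}$. By (6), for any index set $J$ on which $w_j<1$,
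$$\sum_{j\in J}\beta_j^2\le2Q+2\|\beta\|\sqrt Q\,\max_{j\in J}\frac{w_j}{1-w_j}.\tag{11}$$

*Proof of Corollary 1.* Assume $\beta\ne0$. By (10),
$$w_{q+1}\le K^2w_m\le K^3\sqrt Q/\|\beta\|.$$
If $w_{q+1}\ge1/2$, this gives $\|\beta\|^2\le4K^6Q$. Otherwise (11) gives $\sum_{j>q}\beta_j^2\le(2+4K^3)Q$. In both cases, apply Theorem 2. ∎

*Proof for Example 2.* Every $w\in\mathcal W$ has equal coordinates, say $\omega$. The nearest feasible $z$ is $\omega\beta$, which gives $Q=n\sigma^2/2$.

Use the representation in Lemma 4, put $u=\beta/\|\beta\|$, and retain the indices with $|\langle g_i,u\rangle|\ge\sqrt L$. With probability tending to one, there are at least $n^{7/5}$ of them. The retained $g_i$ have second-moment matrix $N_*=I+(\ell-1)uu^\top$, where $L\le\ell\le L+2$, and they are uniformly sub-Gaussian after whitening. Apply (F2) to these vectors and to $W$. With probability tending to one, the average $N$ of the retained $\zeta_i\zeta_i^\top$ satisfies $\|N-N_*\|\le CLn^{-1/5}$.

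Take $\rho=\sqrt L$. By the resolvent identity, $A=N(N+\rho I)^{-1}\in\mathcal A$ is within $CLn^{-1/5}$ of $N_*(N_*+\rho I)^{-1}$. The latter matrix has eigenvalue at least $1-L^{-1/2}$ along $u$, and its other eigenvalues are at most $L^{-1/2}$. Hence $R(A)\le Cn\sigma^2/L$ for large $n$. ∎

*Proof of Corollary 2.* Implied constants may depend on those in (4). The order of $R_{\rm SVD}$ follows from its closed form.

For $\rho=k^{-2\alpha}$ with $1\le k\le n/2$, we have $\operatorname{tr}\Phi_\rho\asymp k$. Also $\beta^\top(I-\Phi_\rho)\beta\asymp nk^{-2\bar s}$, up to a logarithm when $s=\alpha$. Outside this range of $k$, one of the two terms is of order $n$. Minimizing over $k$ and applying Theorem 2 gives the order of $R_{\rm MS}$.

Put $\gamma=\max\{1/(1+4\bar s),\,1-2s\}$. We show that $n^\gamma\lesssim Q\lesssim n^\gamma\log^2n$.

For the lower bound, let $k=\lceil4Q\rceil$. We may assume $2k\le n$, since otherwise $Q\gtrsim n$. Then $w_j\le1/2$ for $j\ge k$. Apply (11) three times.

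- With $J=(k,2k]$, we get $nk^{-2s}\lesssim\sqrt{nk}$, so $k\gtrsim n^{1/(1+4s)}$.
- With $J=\{1\}$, where (10) gives $1-w_1\gtrsim k^{-2\alpha}$, we get $n\lesssim\sqrt{nk}\,k^{2\alpha}$, so $k\gtrsim n^{1/(1+4\alpha)}$.
- With $J=(n/2,n]$, where $w_j\le\sqrt{2Q/n}$, we get $n^{1-2s}\lesssim Q$.

For the upper bound, take $k=n^\gamma$. Mix the ridge weights with parameters $(2^lk)^{-2\alpha}$, $l\ge0$, using probabilities proportional to $2^{-l/2}$. The resulting $w\in\mathcal W$ satisfies
$$\frac{1-w_j}{w_j}\lesssim(j/k)^{2\alpha}\quad(j\le k),\qquad w_j\asymp(k/j)^{1/2}\quad(j>k).$$
Thus $\|w\|^2\lesssim k\log n$, and
$$H_0:=\sum_j\beta_j^2\frac{1-w_j}{w_j}\lesssim n\log n\,\big(k^{-2\bar s}+k^{-1/2}n^{1/2-2s}\big).$$
The vector $z=\beta/(1+H_0/\|\beta\|^2)$ is feasible in (2), and $\|\beta-z\|\le H_0/\|\beta\|$. Since $\|\beta\|^2\asymp n$,
$$Q\lesssim\big(nk^{-4\bar s}+n^{2-4s}/k+k\big)\log^2n\lesssim n^\gamma\log^2n.$$

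Theorem 2 now gives the lower bound on $R_{\rm MA}$. Since $\kappa\asymp n^\alpha$ and we may take $M\asymp\sqrt n$, Theorem 3 gives the upper bound when $p\ge n^{\alpha+3/2}\log^2n$. If $s\ge2\alpha$, ridge regression with $\rho=k^{-2\alpha}$ has risk $O(nk^{-4\alpha}\log n+k)$, which gives the upper bound for every $p$. ∎

## References

Bach, F. (2017), "On the Equivalence between Kernel Quadrature Rules and Random Feature Expansions," *Journal of Machine Learning Research*, 18(21), 1–38.

Bhatia, R. (1997), *Matrix Analysis*, New York: Springer.

Cui, B., and Yang, Y. (2026), "Non-Nested Least-Squares Model Averaging: Oracle Improvement and Adaptive Candidate Model Construction," arXiv:2611.40981.

Dereziński, M., Khanna, R., and Mahoney, M. W. (2020), "Improved Guarantees and a Multiple-Descent Curve for Column Subset Selection and the Nyström Method," *Advances in Neural Information Processing Systems*, 33.

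Donoho, D. L., and Johnstone, I. M. (1994), "Ideal Spatial Adaptation by Wavelet Shrinkage," *Biometrika*, 81, 425–455.

Hansen, B. E. (2007), "Least Squares Model Averaging," *Econometrica*, 75, 1175–1189.

Leamer, E. E. (1982), "Sets of Posterior Means with Bounded Variance Priors," *Econometrica*, 50, 725–736.

Leamer, E. E., and Chamberlain, G. (1976), "A Bayesian Interpretation of Pretesting," *Journal of the Royal Statistical Society*, Series B, 38, 85–94.

LeJeune, D., Javadi, H., and Baraniuk, R. G. (2020), "The Implicit Regularization of Ordinary Least Squares Ensembles," *Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics*.

Meckes, E. S. (2019), *The Random Matrix Theory of the Classical Compact Groups*, Cambridge: Cambridge University Press.

Peng, J. (2025), "Mallows-Type Model Averaging: Non-Asymptotic Analysis and All-Subset Combination," arXiv:2505.02637.

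Peng, J., and Yang, Y. (2022), "On Improvability of Model Selection by Model Averaging," *Journal of Econometrics*, 229, 246–262.

Schilling, R. L., Song, R., and Vondraček, Z. (2012), *Bernstein Functions: Theory and Applications* (2nd ed.), Berlin: De Gruyter.

Thanei, G.-A., Heinze, C., and Meinshausen, N. (2017), "Random Projections for Large-Scale Regression," in *Big and Complex Data Analysis*, Cham: Springer, pp. 51–68.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Xu, W., and Zhang, X. (2022), "From Model Selection to Model Averaging: A Comparison for Nested Linear Models," arXiv:2202.11978.

Zhu, R., Wang, H., Zhang, X., and Liang, H. (2022), "A Scalable Frequentist Model Averaging Method," *Journal of Business & Economic Statistics*, doi:10.1080/07350015.2022.2116442.
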